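# Discrete Flow Matching: The Price of a Non-Transitive Score

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of a discrete diffusion model is transitive: $u(x,z)=u(x,y)u(y,z)$. Pham, Conforti, Ren and Durmus observed that the score of Discrete Flow Matching (DFM) is not. For the nearest-neighbor walk on $\mathbb Z_m^d$, they proved that $\tilde O(d^2m^2/\varepsilon^2)$ sampling steps give total variation error $\varepsilon$. We ask whether the loss of transitivity only complicates the analysis or really slows the sampler. It does slow it, and we find the exact power of the vocabulary size $m$.

For every coupling, $\tilde O((dm)^{3/2}/\varepsilon)$ steps suffice. On regular time grids, $\Omega(\sqrt d\,m^{3/2}/\varepsilon)$ steps can be necessary even with the exact score, although the simulated process makes only $O(dm)$ jumps on average. With a transitive score, $O(d\log^2(dm/\varepsilon)/\varepsilon^2)$ steps suffice. Any coupling can be brought into this last case by giving the score the starting point as an input.

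## 1 Introduction

DFM [GRS+24] joins samples of a source $\mu_0$ and a target $\mu_1$ by random bridges, and learns the jump rates of a Markov chain with the same time marginals. To sample, one freezes these rates on each interval of a time grid. The cost is the number of intervals.

For ordered vocabularies, such as counts or intensities, a natural reference process is the nearest-neighbor random walk (NNRW). In this case [PCRD26] prove a bound of $\tilde O(d^2m^2/\varepsilon^2)$ steps for any coupling of $\mu_0$ and $\mu_1$. They remark that their analysis is harder than that of diffusion models because the score is not transitive.

This suggests a question which, to our knowledge, has not been asked: *how many sampling steps does the loss of transitivity cost?*

**Our contribution.** We answer this question in terms of $m$, for the sampler of [PCRD26].

- **Arbitrary couplings.** $\tilde O((dm)^{3/2}/\varepsilon)$ steps suffice in total variation (TV). This improves the powers of $d$, $m$ and $1/\varepsilon$, under a weaker assumption on the learned score.
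- **Lower bound.** The powers of $m$ and $1/\varepsilon$ are optimal on regular grids. The bound concerns the law of the output. We also show that a path-space Girsanov bound cannot give these powers.
- **Transitive scores.** The dependence on $m$ drops to $\log^2 m$, in Kullback–Leibler (KL) divergence and without early stopping.

**Notation.** We write $a\lesssim b$ or $a=O(b)$ when the implied constant is universal, and $a\asymp b$ for a two-sided bound. The letters $C,C_0$ denote universal constants, and $\tilde O$ hides logarithms. We set
$$\mu(g)=\sum_x\mu(x)g(x),\qquad \nabla_\sigma g(x)=g(x+\sigma)-g(x),\qquad D(a|b)=a\log(a/b)-a+b .$$
Throughout, $\tau=1-t$.

## 2 Discrete Flow Matching

### 2.1 The interpolant and its score

Fix $m\ge3$ and let $\mathcal M=\{\pm e_1,\dots,\pm e_d\}\subset\mathbb Z_m^d$. The NNRW makes each move $\sigma\in\mathcal M$ at rate $1/2$. Let $p_t(y)$ be the probability that its displacement at time $t$ is $y$.

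Given a coupling $\pi$, the interpolant $(X_t)_{t\in[0,1]}$ has endpoints $(X_0,X_1)\sim\pi$, joined by an NNRW bridge. Put $\tilde\pi(x_0,x_1)=\pi(x_0,x_1)/p_1(x_1-x_0)$ and
$$M_t(x,y)=\sum_{x_0,x_1}\tilde\pi(x_0,x_1)\,p_t(x-x_0)\,p_{1-t}(x_1-y).$$
The law of $X_t$, the score, the rates and the fluxes are
$$\mu_t(x)=M_t(x,x),\quad u_t(x,y)=\frac{M_t(x,y)}{\mu_t(x)},\quad q_t^\sigma(x)=\tfrac12u_t(x,x+\sigma),\quad J_t^\sigma=\mu_tq_t^\sigma .$$
The Markovian projection starts from $\mu_0$ and jumps at the rates $q_t^\sigma$. Its marginals are $\mu_t$ [PCRD26, Theorem 1].

**Transitivity.** Fix $t\in(0,1)$. The score is transitive exactly when the positive matrix $M_t$ has rank one. The transition matrices are invertible, so this means $\tilde\pi(x_0,x_1)=f_0(x_0)f_1(x_1)$. In other words, $\pi$ is the Schrödinger coupling [Léo14]. The score then depends on $f_1$ alone.

For any $\pi$, the *source-conditioned* rates $q_t^\sigma(x|x_0)$ are the rates of $\pi$ conditioned on $X_0=x_0$, as in [DLC+23]. Their score is always transitive. If $u_t$ is already transitive, they coincide with $q_t^\sigma(x)$.

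### 2.2 Generative process

Take a grid $0=t_0<\dots<t_K\le1$ with steps $\Delta_k=t_{k+1}-t_k$, and learned rates $\hat q_k^\sigma$. The DMPM sampler used in [PCRD26] is a $\tau$-leaping scheme, whose Poisson form is [CDPR25]
$$\hat X_0\sim\mu_0,\qquad \hat X_{k+1}=\hat X_k+\sum_{\sigma\in\mathcal M}\sigma\cdot\mathrm{Poisson}\big(\Delta_k\hat q_k^\sigma(\hat X_k)\big).$$
The Poisson draws are conditionally independent. We write $\nu_k$ for the law of $\hat X_k$, $\hat P_k$ for the transition kernel, and $P_k$ for the kernel with the exact rates $q_{t_k}^\sigma$.

Our upper bounds use a grid refined at both ends. For $\eta\le1/4$ and $h\le1$, the *logit grid* has $t_1=\eta$, $t_{K-1}=1-\eta$ and $t_K=1$. The numbers $\log(t_k/(1-t_k))$, $1\le k\le K-1$, have spacing $h$. Thus $K\lesssim h^{-1}\log(1/\eta)$ and
$$\Delta_k=(e^h-1)\,t_k(1-t_{k+1}),\qquad 1\le k\le K-2. \tag{1}$$

Let $\bar h=\max_k\Delta_k$. We call a grid *$\Lambda$-regular* if $\sum_k\Delta_k^2\ge\bar h/\Lambda$. When $t_K\ge1/2$, this holds with a universal $\Lambda$ for uniform grids, for the geometric grids of [PCRD26], and for logit grids with $\eta\le h$.

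## 3 Main Results

### 3.1 Convergence guarantees and lower bounds

We keep only the entropic part of the loss in [PCRD26].

**Assumption M (Approximation error).** We have $\sum_k\ell_k\le\tilde\varepsilon^2$, where
$$\ell_k=\Delta_k\,\mathbb E\sum_{\sigma}D\big(q^\sigma_{t_k}(X_{t_k})\,\big|\,\hat q_k^\sigma(X_{t_k})\big).$$

**Theorem 1 (Arbitrary couplings).** *On the logit grid, under Assumption M, every coupling satisfies*
$$\|\nu_K-\mu_1\|_{\rm TV}\lesssim\tilde\varepsilon+(dm)^{3/2}h\sqrt{\log(1/\eta)}+dm\eta .$$

Take $\tilde\varepsilon=\varepsilon$ and $\eta=(\varepsilon/(dm))^4$. Then error $O(\varepsilon)$ is reached in
$$K=O\big((dm)^{3/2}\varepsilon^{-1}\log^{3/2}(dm/\varepsilon)\big)$$
steps. For fixed $d$, the next result shows that the discretization term is sharp up to its logarithm.

**Theorem 2 (Lower bounds).** *Let $m\ge C$ be even, and run the sampler with the exact rates on a grid with $t_K\ge1/2$.*

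*(a) Suppose that the grid is $\Lambda$-regular, $m\ge C\Lambda^2$ and $\bar h\le1/(C\Lambda^3)$. Then some coupling satisfies*
$$\|\nu_K-\mu_{t_K}\|_{\rm TV}\gtrsim\Lambda^{-2}\min\{1,\sqrt d\,m^{3/2}\bar h\}\gtrsim\Lambda^{-2}\min\{1,\sqrt d\,m^{3/2}/K\}.$$

*(b) There is a single coupling such that, on every grid,*
$$\max_{k\le K}\|\nu_k-\mu_{t_k}\|_{\rm TV}\gtrsim\min\{1,\sqrt d\,m^{3/2}/K\}.$$

*(c) For the coupling in (b), if $\bar h\le1/m$, the KL divergence of the path law of the Markovian projection from that of the continuous-time sampler is $\gtrsim dm^2/K$.*

Part (c) shows that the factor $m^2$ in [PCRD26] is sharp for the quantity estimated there.

**Theorem 3 (Transitive scores).** *Suppose that the score is transitive. On the logit grid, under Assumption M,*
$$\mathrm{KL}\big(\pi\,\big|\,\mathrm{Law}(\hat X_0,\hat X_K)\big)\le\tilde\varepsilon^2+C\,dh\log(1/\eta)+C\,dm\eta\log(m/\eta).$$
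*The same bound holds for every coupling if the true and learned rates are source-conditioned, both in the sampler and in Assumption M.*

With the same $\tilde\varepsilon$ and $\eta$ as above, KL error $O(\varepsilon^2)$ takes $K=O(d\varepsilon^{-2}\log^2(dm/\varepsilon))$ steps. Now fix $d$ and a small $\varepsilon$. On logit grids, transitive scores need $O(\log^2m)$ steps, while non-transitive ones can need order $m^{3/2}$.

### 3.2 Proposed methodology: a sketch of proof

**Upper bound.** We compare one-time marginals directly. Define
$$\mathcal D_t(g)=\sum_{x,\sigma,\sigma'}\Big[\mu_t(x)q_t^\sigma(x)q_t^{\sigma'}(x)-\tfrac14M_t(x,x+\sigma+\sigma')\Big]\nabla_\sigma\nabla_{\sigma'}g(x),$$
$$\mathcal E_t(g)=\sum_{x,\sigma}J_t^\sigma(x)\,(\nabla_\sigma g(x))^2 .$$
Call $R$ *admissible at time $t$* if the following three conditions hold:

1. $\sum_\sigma q_t^\sigma(x)\le R$ for all $x$;
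2. $\sum_{x,\sigma_1,\sigma_2,\sigma_3}M_t(x,x+\sigma_1+\sigma_2+\sigma_3)\le R^3$;
3. $\mathcal D_t(g)^2\le R^3\mathcal E_t(g)$ for all $g$.

**Lemma 1 (One step).** *If $R$ is admissible at $t_k$, then*
$$(\mu_{t_k}P_k-\mu_{t_{k+1}})(g)=\tfrac12\Delta_k^2\,\mathcal D_{t_k}(g)+O\big(\Delta_k^3R^3\max_\sigma\|\nabla_\sigma g\|_\infty\big).$$

**Lemma 2 (Key estimate).** *For every coupling and every $t\in(0,1)$, $R=Cdm/(t\tau)$ is admissible.*

Adding up the one-step errors in TV would still cost $(dm)^2$. The gain comes from condition 3, which charges each error to the variance that the sampler creates during that step. For a bounded test function, these variances have a bounded sum.

**Lemma 3 (Propagation).** *If $R_k$ is admissible at $t_k$ for $i\le k<j$, then*
$$\|\mu_{t_i}\hat P_i\cdots\hat P_{j-1}-\mu_{t_j}\|_{\rm TV}^2\lesssim\sum_{k=i}^{j-1}\big(\ell_k+\Delta_k^3R_k^3\big).$$

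**Lower bound.** We leave some mass at rest on the even sites and send a stream of speed $v\asymp m$ through it. The Markovian projection cannot tell the two populations apart. Its rates are therefore of order $v$ everywhere, but differ by a constant factor between even and odd sites.

Freezing these rates for a time $h$ changes the effective speed by about $v^2h$. Diffusion erases only patterns shorter than $\sqrt v$. We add a travelling wave of that length, which records an error of order $v^2h/\sqrt v$.

**Transitive scores.** Here the rates are martingales, so the discretization error telescopes. The jumps observed by time $t$ already predict the future rates well. This bounds the telescoping function by $2d/(t\tau)$, independently of $m$.

## 4 Related works

**Discrete Diffusion Models.** Monotonicity and martingale properties of the score give bounds linear in $d$ in [CDPR25, DHW26]. The first step in the proof of Theorem 3 is their argument. The bound of [DHW26] is logarithmic in $m$ for the uniform walk, which mixes each coordinate in constant time, whereas the NNRW needs time of order $m^2$. Our new ingredient is the estimate (15). Binomial thinning, which we use to prove it, also underlies the binomial flows of [SBP26].

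**Discrete Flow Matching.** The closest work is [PCRD26]; Table 1 gives a comparison. For mixture paths, [WOX+26] obtain $\tilde O(d^2m/\varepsilon^2)$. With a two-stage sampler and a time-independent posterior, they improve this to $\tilde O(d^{3/2}m^{1/2}/\varepsilon)$. For count data, [WP26] give a first-order TV bound under Lipschitz assumptions, which is quadratic in the total jump rate.

| Reference | Score | Required $\tilde\varepsilon$ | Measure | Steps |
|---|---|---|---|---|
| [PCRD26], Corollary 1 | any | $\varepsilon^4d^{-5/2}m^{-4}$, with an added $L^2$ loss | TV | $\tilde O(d^2m^2/\varepsilon^2)$ |
| **Theorem 1** | any | $\varepsilon$ | TV | $\tilde O(d^{3/2}m^{3/2}/\varepsilon)$ |
| **Theorem 2(a)** | worst case | exact score | TV | $\Omega(d^{1/2}m^{3/2}/\varepsilon)$ |
| **Theorem 3** | transitive | $\varepsilon$ | KL | $O(d\log^2(dm/\varepsilon)/\varepsilon^2)$ |

**Table 1.** Steps needed with the NNRW for TV error $O(\varepsilon)$ or KL error $O(\varepsilon^2)$.

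**Continuous models and numerical analysis.** Conditioning on the source is the augmented bridge matching of [DLC+23]. For Brownian interpolants, [Han26] proves upper bounds that involve a fourth displacement moment in general, and a second moment in the Markov and source-conditioned cases. That paper also separates path error from terminal error for one coupling, but asserts no lower bound on its terminal error.

Telescoping the weak error is classical [TT90], and second-order marginal KL bounds under smoothness assumptions appear in [MFWB22]. Our lower bound uses the corrector method of periodic homogenization [BLP78]. That Euler schemes can bias a homogenized drift is known for fast–slow systems [FG18].

## 5 Conclusion and Limitations

For the DMPM sampler with the NNRW, the loss of transitivity turns a polylogarithmic dependence on $m$ into $m^{3/2}$. Giving the score access to $X_0$ removes this cost.

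The optimal power of $d$ remains open between $1/2$ and $3/2$. On irregular grids, we prove that some marginal is wrong, but not that the last one is. The lower bound concerns this sampler only: exact simulation up to time $1-\eta$ by thinning takes $O(dm\log(1/\eta))$ evaluations on average. Finally, we do not know the sharp rate for independent couplings.

## Appendix A. Random walk bridges

**Transition probabilities.** For $y\in\mathbb Z_m$ or $y\in\mathbb Z$, let $|y|$ be the distance from $y$ to $0$. For $0<t\le1$, the one-dimensional kernel satisfies
$$e^{-1}\frac{(t/2)^{|y|}}{|y|!}\le p_t(y)\le2\frac{(t/2)^{|y|}}{|y|!}. \tag{2}$$
The lower bound counts only a shortest path. For the upper bound, one of the two Poisson counters must be at least $|y|$. It follows that $p_t(y\pm1)\lesssim(1+|y|)p_t(y)/t$, and hence
$$M_t(x,y+\sigma)\lesssim\frac m\tau M_t(x,y),\qquad M_t(x+\sigma,y)\lesssim\frac mtM_t(x,y). \tag{3}$$

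**Jump counts.** Let $N_\sigma$ be the total number of $\sigma$-jumps of the interpolant, and $B_t^\sigma$ the number in $(t,1]$. Given $X_0$ and all the counts $N_\sigma$, the jump times are independent and uniform. This holds for the NNRW and survives reweighting by a function of the endpoints.

Condition on $X_1$ and on the past $\mathcal F_t$. By Poisson size-biasing, the conditional mean of $B_t^\sigma$ is $\frac\tau2\,p_\tau(X_1-X_t-\sigma)/p_\tau(X_1-X_t)$. Therefore
$$q_t^\sigma(X_t)=\mathbb E[B_t^\sigma/\tau\mid X_t],\qquad q_t^\sigma(X_t|X_0)=\mathbb E[B_t^\sigma/\tau\mid\mathcal F_t]. \tag{4}$$
In particular, $\sum_xJ_t^\sigma(x)=\mathbb EN_\sigma$.

Suppose that the endpoints are at distance $n\le m/2$ in the coordinate of $\sigma$. For $k\ge m/2$, (2) bounds the conditional probability of $N_\sigma\ge k$ by $e\,2^{n-k}n!/k!\le e\,2^{m/2-k}$. Thus
$$\mathbb EN_\sigma^2\lesssim m^2,\qquad\mathbb E(N_\sigma-m)_+\lesssim1/m. \tag{5}$$

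**Girsanov's formula.** Consider two jump processes with the same initial law and bounded predictable intensities $\lambda^\sigma$ and $\hat\lambda^\sigma$. The KL divergence between their path laws on $[0,T]$ is $\mathbb E\int_0^T\sum_\sigma D(\lambda_t^\sigma|\hat\lambda_t^\sigma)\,dt$, with the expectation taken under the first law; see e.g. [CDPR25].

## Appendix B. Technical proofs

### B.1 Proof of Lemma 1

The Kolmogorov equations give
$$\partial_tM_t(x,y)=\tfrac12\sum_\sigma\big[M_t(x-\sigma,y)-M_t(x,y+\sigma)\big].$$
This is an unnormalized form of [PCRD26, Lemma 2]. After a shift of $x$, it yields for every $z$
$$\frac d{dt}\sum_xM_t(x,x+z)g(x)=\frac12\sum_{x,\sigma}M_t(x,x+z+\sigma)\nabla_\sigma g(x).$$
Taking $g=1$ shows that the sum in condition 2 does not depend on $t$. Iterating from $z=0$ gives
$$\frac{d^n}{dt^n}\mu_t(g)=2^{-n}\sum_{x,\sigma_1,\dots,\sigma_n}M_t(x,x+\sigma_1+\dots+\sigma_n)\nabla_{\sigma_1}\cdots\nabla_{\sigma_n}g(x).$$

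On the other hand, $P_kg(x)=(e^{\Delta_kL_x}g)(x)$, where $L_x=\sum_\sigma q_{t_k}^\sigma(x)\nabla_\sigma$ is a Markov generator with constant coefficients. Expand both expressions to second order in $\Delta_k$. The terms of order zero and one agree, and those of order two differ by $\frac12\Delta_k^2\mathcal D_{t_k}(g)$. Conditions 1 and 2 bound the two remainders. ∎

### B.2 Proof of Lemma 2

Conditions 1 and 2 follow from (3). We prove condition 3, dropping the subscript $t$.

**Step 1: the flux is stable under shifts.** We claim that for all $\sigma,\sigma'$,
$$\sum_x\frac{J^\sigma(x)^2}{J^\sigma(x+\sigma')}\lesssim\frac1{(t\tau)^2}\sum_xJ^\sigma(x)\lesssim\frac m{(t\tau)^2}. \tag{6}$$
The second inequality follows from (5).

For the first, note that $J^\sigma$ is a nonnegative combination of functions $p_t(x-a)p_\tau(b-x)$. Each of these factorizes over coordinates, and each factor is a sum of periodizations of the analogous functions on $\mathbb Z$. Since $(\sum a_i)^2/\sum b_i\le\sum a_i^2/b_i$, it suffices to treat $p_t(y)p_\tau(n-y)$ on $\mathbb Z$.

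By reflection we may take $n\ge0$. By the symmetry $y\mapsto n-y$, $t\leftrightarrow\tau$, we may take the shift to be $+1$. By (2), we may replace the function by
$$w(y)=2^nn!\,\frac{(t/2)^{|y|}(\tau/2)^{|n-y|}}{|y|!\,|n-y|!}.$$
On $\{0,\dots,n\}$ this is the $\mathrm{Bin}(n,t)$ law, so its total mass is at least one. We split $\sum_yw(y)^2/w(y+1)$ into three ranges.

- For $y<0$, we have $w(y)\le w(y+1)$ and $w(y)\le4^{y}$. These terms contribute $O(1)$.
- For $0\le y<n$,
$$\frac{w(y)}{w(y+1)}=\frac{(y+1)\tau}{(n-y)t}\le\frac{2n\tau}{t(n-y+1)}.$$
Since $\mathbb E[1/(1+\mathrm{Bin}(n,\tau))]\le1/((n+1)\tau)$, these terms contribute at most $2/t$.
- For $y=n+j$ with $j\ge0$, we have $w(y)\le t^n4^{-j}$, and the ratio is $4(n+j+1)(j+1)/(t\tau)$. Since $(n+1)t^n\le1/\tau$, these terms contribute $O(1/(t\tau^2))$.

This proves (6).

**Step 2: large rates are rare.** Let $r^\sigma=(q^\sigma-2m/\sqrt\tau)_+$. We claim that
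$$\mu(r^\sigma)\lesssim\frac1{m\tau}. \tag{7}$$
If $\tau\le m^{-2}$, this follows from $\mu(q^\sigma)\lesssim m$. Otherwise put $y=m/\sqrt\tau\ge m$, $N=N_\sigma$ and $B=B_t^\sigma$. By (4) and Jensen's inequality,
$$\mu(r^\sigma)\le\mathbb E(B/\tau-2y)_+\le\mathbb E(N-m)_++y^{-3}\,\mathbb E(B/\tau-N)^4 .$$
The fourth central moment of $\mathrm{Bin}(N,\tau)$ is at most $3N^2\tau^2+N\tau$. Hence (5) gives
$$\mu(r^\sigma)\lesssim\frac1m+\frac1{m\sqrt\tau}+\frac1{m^2\tau^{3/2}}\lesssim\frac1{m\tau}.$$

**Step 3: conclusion.** Let $F_\sigma=|\nabla_\sigma g|$ and $\mathcal E=\mathcal E(g)$. Then
$$|\mathcal D(g)|\le\sum_{x,\sigma,\sigma'}\Big[J^\sigma(x)q^{\sigma'}(x)+\tfrac14M(x,x+\sigma+\sigma')\Big]\big(F_\sigma(x)+F_\sigma(x+\sigma')\big).$$
By (3), $q^{\sigma'}\lesssim m/\tau$ and
$$M(x,x+\sigma+\sigma')\lesssim\min\Big\{\frac m\tau J^\sigma(x),\ \frac mtJ^\sigma(x+\sigma')\Big\}.$$
So three of the four products contribute at most a constant times
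$$\frac{dm}{t\tau}\sum_{x,\sigma}J^\sigma F_\sigma\lesssim\frac{(dm)^{3/2}}{t\tau}\sqrt{\mathcal E}.$$

The remaining product is $J^\sigma(x)q^{\sigma'}(x)F_\sigma(x+\sigma')$. For fixed $\sigma'$, its sum over $x$ and $\sigma$ is at most $T_1+T_2$, where
$$T_1=\frac{2m}{\sqrt\tau}\sum_{x,\sigma}J^\sigma(x)F_\sigma(x+\sigma'),\qquad T_2=\sum_{x,\sigma}J^\sigma(x)r^{\sigma'}(x)F_\sigma(x+\sigma').$$
Cauchy–Schwarz and (6) give $T_1^2\lesssim dm^3t^{-2}\tau^{-3}\mathcal E$.

For $T_2$ we use three consequences of (3):
$$J^\sigma\lesssim\frac m\tau\mu,\qquad \mu(x)r^{\sigma'}(x)\le J^{\sigma'}(x)\lesssim\frac mt\mu(x+\sigma'),\qquad \mu(y)\lesssim m\big[J^\sigma(y)+J^{-\sigma}(y+\sigma)\big].$$
The last one holds because $\max(t,\tau)\ge1/2$. Since $F_\sigma(y)=F_{-\sigma}(y+\sigma)$, it implies $\sum_\sigma\mu(F_\sigma^2)\lesssim m\mathcal E$. Cauchy–Schwarz and (7) now give
$$T_2^2\lesssim\frac{m^2}{\tau^2}\cdot d\,\mu(r^{\sigma'})\cdot\frac mt\sum_\sigma\mu(F_\sigma^2)\lesssim\frac{dm^3}{t\tau^3}\,\mathcal E .$$
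Summing $T_1+T_2$ over the $2d$ values of $\sigma'$ yields $\mathcal D(g)^2\lesssim(dm/(t\tau))^3\mathcal E$. ∎

### B.3 Proof of Lemma 3 and Theorem 1

Put $b_k=\ell_k+\Delta_k^3R_k^3$ and $b=\sum_kb_k$. We may assume $b\le1$, so that $\Delta_kR_k\le1$. For $g$ with values in $[0,1]$, let
$$V_k(g)=\sum_x\mu_{t_k}(x)\,\mathrm{Var}_{\hat P_k(x,\cdot)}(g).$$
We first show that
$$|(\mu_{t_k}\hat P_k-\mu_{t_{k+1}})(g)|\lesssim\sqrt{b_kV_k(g)}+b_k. \tag{8}$$

Fix $x$, and write $P=P_k(x,\cdot)$, $\hat P=\hat P_k(x,\cdot)$, $\zeta=\sqrt P-\sqrt{\hat P}$ and $H^2=\sum_y\zeta(y)^2$. By data processing from the Poisson counts,
$$H^2\le\mathrm{KL}(P|\hat P)\le\Delta_k\sum_\sigma D\big(q_{t_k}^\sigma(x)\,|\,\hat q_k^\sigma(x)\big).$$
So the $\mu_{t_k}$-average of $H^2$ is at most $\ell_k$. From $P-\hat P=2\zeta\sqrt{\hat P}+\zeta^2$ and $P\le2\hat P+2\zeta^2$, after centering $g$ at $\hat P(g)$, we get
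$$|(P-\hat P)(g)|\le2H\sqrt{\mathrm{Var}_{\hat P}(g)}+H^2,\qquad\mathrm{Var}_P(g)\le2\mathrm{Var}_{\hat P}(g)+2H^2 .$$
Moreover,
$$\mathrm{Var}_P(g)\ge\sum_\sigma P(x)P(x+\sigma)(\nabla_\sigma g(x))^2\ge e^{-2}\Delta_k\sum_\sigma q_{t_k}^\sigma(x)(\nabla_\sigma g(x))^2 .$$
Averaging over $x$ gives
$$|\mu_{t_k}(P_k-\hat P_k)(g)|\le2\sqrt{\ell_kV_k(g)}+\ell_k,\qquad\Delta_k\mathcal E_{t_k}(g)\lesssim V_k(g)+\ell_k .$$
Condition 3 then gives $\Delta_k^2|\mathcal D_{t_k}(g)|\lesssim\sqrt{b_k(V_k(g)+\ell_k)}$, and Lemma 1 proves (8).

Now let $g_j$ be an indicator function, and set $g_k=\hat P_kg_{k+1}$ and $S=\sum_kV_k(g_{k+1})$. Telescoping, (8) and Cauchy–Schwarz give
$$|\mu_{t_i}(g_i)-\mu_{t_j}(g_j)|\lesssim\sqrt{bS}+b .$$
To bound $S$, note that
$$S=\mu_{t_j}(g_j^2)-\mu_{t_i}(g_i^2)+\sum_k(\mu_{t_k}\hat P_k-\mu_{t_{k+1}})(g_{k+1}^2).$$
Since $V_k(g^2)\le4V_k(g)$, (8) yields $S\le1+C(\sqrt{bS}+b)$. Hence $S\lesssim1$, which proves Lemma 3.

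For Theorem 1, apply Lemmas 2 and 3 with $i=1$ and $j=K-1$. By (1), $\Delta_kR_k\lesssim dmh$, so
$$\sum_k\Delta_k^3R_k^3\lesssim(dm)^3h^2\log(1/\eta).$$
In each of the two end steps, replacing $\hat P_k$ by $P_k$ costs at most $\sqrt{\ell_k}$, by Pinsker's inequality. During such a step, both the interpolant and the exact-rate sampler started from $\mu_{t_k}$ jump with probability at most $\eta\sum_\sigma\mathbb EN_\sigma\lesssim dm\eta$. The triangle inequality and the contraction of TV under Markov kernels finish the proof. ∎

### B.4 Proof of Theorem 2

It suffices to treat $d=1$. Indeed, for the coupling $\pi^{\otimes d}$ all the laws involved are products. KL is additive, and by [Kon25],
$$\|\nu^{\otimes d}-\mu^{\otimes d}\|_{\rm TV}\gtrsim\min\{1,\sqrt d\,\|\nu-\mu\|_{\rm TV}\}.$$

**The coupling.** Let $v\le m/8$ be an integer above a large universal constant. Let $\omega\in\frac{2\pi}m\mathbb Z$ satisfy $1/v\le\omega\le1/\sqrt v$, and write $s=s(x)=(-1)^x$. The coupling is a mixture of three components. In each, $X_0$ has law $f/m$ and $X_1=X_0+n$.

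| Component | Weight | $f(x)$ | $n$ |
|---|---|---|---|
| resting | $1/4$ | $1+s(x)$ | $0$ |
| stream | $1/4$ | $1$ | $2v$ |
| wave | $1/2$ | $1+\cos\omega x$ | $v$ |

**Step 1: the rates.** Let $Y^n$ be the bridge from $0$ to $n$, where $0\le n\le m/4$. Comparing with the counts $(n,0)$ shows that
$$\mathbb P(N_+=i,\,N_-=j)\le2^{n-i-j}\,\frac{n!}{i!\,j!}.$$
If $i\ge n$, this is at most $2^{-(i-n)-j}$. If $i<n$, the event forces $j\ge m-n\ge3n$, and the bound is at most $2^{-i-2j/3}$. Hence $\mathbb E[(N_+-n)^2+N_-^2]\lesssim1$. In particular, $Y_t^n$ can be coupled with $\mathrm{Bin}(n,t)$ at mean distance $O(1)$.

For $n\in\{v-2,v-1,v\}$ it follows that
$$\mathbb Ee^{-\mathrm i\omega Y_t^n}=(1-t+te^{-\mathrm i\omega})^v+O(\omega)=\alpha_te^{-\mathrm i\omega vt}+O(\omega),\qquad\alpha_t=e^{-\omega^2vt\tau/2}\in[e^{-1/8},1].$$
Here we used $\omega^3v\le\omega$. Set
$$\theta=\omega(x-vt),\qquad\rho=1+\tfrac12\alpha_t\cos\theta\in[\tfrac12,\tfrac32],\qquad\gamma=\gamma_t=\tfrac14\mathbb E\,s(Y_t^0).$$
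Since $m$ is even, $p_1(0)\le e^{-1}\cosh1$. So $Y^0$ makes no jump with probability at least $1/\cosh1$, which gives $\gamma\in[\frac1{14},\frac14]$. It makes $O(1)$ jumps on average, at uniform times, so $|\gamma_t'|\lesssim1$.

Each component contributes to $mM_t(x,x+r)$ its weight times
$$\frac{p_1(n-r)}{p_1(n)}\,\mathbb Ef(x-Y_t^{n-r}).$$
By size-biasing, $2^{-|r|}p_1(n-r)/p_1(n)$ is the factorial moment of order $|r|$ of $N_+$ if $r>0$, and of $N_-$ if $r<0$. Summing the three components gives, uniformly in $t$ and $x$,
$$\begin{aligned}
&m\mu_t=\rho+\gamma s+O(\omega),\qquad mJ_t^+=v\rho+O(\omega v),\qquad mJ_t^-=O(1),\\
&\tfrac m4M_t(x,x+2)=v^2(\rho+\tfrac12)+O(\omega v^2),\qquad mM_t(x,x-2)=O(1).
\end{aligned}\tag{9}$$
Therefore
$$q_t^+=\frac{v\rho}{\rho+\gamma s}+O(\omega v)\asymp v,\qquad q_t^-=O(1). \tag{10}$$

For this coupling, $R=Cv$ is admissible at all times. Condition 1 follows from (10). Condition 2 follows from (2), as all displacements are at most $2v$. Condition 3 holds because $J_t^+\asymp v/m$ and
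$$|\mathcal D_t(g)|\lesssim\frac{v^2}m\sum_x|\nabla_+g(x)|\lesssim v^{3/2}\sqrt{\mathcal E_t(g)}. \tag{11}$$

**Step 2: a test function that travels with the wave.** Let
$$g_t(x)=\sin\theta-\frac{\omega\gamma s}{2\rho}\cos\theta .$$
When $x$ increases by one, $s$ changes sign while $\theta$ and $\rho$ change by $O(\omega)$. Thus
$$\nabla_+g_t=\omega\,\frac{\rho+\gamma s}\rho\cos\theta+O(\omega^2),\qquad\nabla_+^2g_t=-\frac{2\omega\gamma s}\rho\cos\theta+O(\omega^2).$$
Also $\partial_tg_t=-\omega v\cos\theta+O(\omega^2v)$, while (10) gives $\sum_\pm q_t^\pm\nabla_\pm g_t=\omega v\cos\theta+O(\omega^2v)$.

Put $a_k=v\Delta_k$. During step $k$, both $\theta$ and $g_t$ change by $O(\omega a_k)$. In the first-order expansion of $P_k$ the terms $\pm\omega a_k\cos\theta$ cancel, and we obtain
$$\|P_kg_{t_{k+1}}-g_{t_k}\|_\infty\lesssim\omega^2a_k+\omega a_k^2. \tag{12}$$

Next we compute $\mathcal D_t(g_t)$. The terms that contain a backward move total $O(\omega v)$. By (9) and (10),
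$$\begin{aligned}
\mathcal D_t(g_t)&=-\frac{2\omega v^2\gamma}m\sum_x\Big[\frac{\rho^2}{\rho+\gamma s}-\rho-\frac12\Big]\frac{s\cos\theta}\rho+O(\omega^2v^2)\\
&=\frac{2\omega v^2\gamma^2}m\sum_x\frac{\rho\cos\theta}{\rho^2-\gamma^2}+O(\omega^2v^2).
\end{aligned}$$
In the second line we paired neighboring sites to average over $s=\pm1$.

The function $\rho\mapsto\rho/(\rho^2-\gamma^2)$ has derivative at most $-4/9$ on $[\frac12,\frac32]$. The averages of $\cos\theta$ and $\cos^2\theta$ over $x$ are $0$ and $1/2$. So the last sum is at most $-m\alpha_t/9$. For large $v$, this gives $\mathcal D_t(g_t)\le-2c\,\omega v^2$ with a universal $c>0$.

By (11), replacing $g_{t_k}$ by $g_{t_{k+1}}$ changes $\mathcal D_{t_k}$ by $O(v^2\omega a_k)$. Lemma 1 therefore yields
$$(\mu_{t_k}P_k-\mu_{t_{k+1}})(g_{t_{k+1}})\le-\omega a_k^2(c-Ca_k). \tag{13}$$

**Step 3: the errors accumulate.** Let
$$\xi_k=\nu_k-\mu_{t_k},\quad\delta_k=\|\xi_k\|_{\rm TV},\quad\delta=\max_k\delta_k,\quad a=\max_ka_k,\quad W=\sum_ka_k^2 .$$
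Since $\xi_0=0$,
$$\xi_K(g_{t_K})=\sum_k\Big[\xi_k(P_kg_{t_{k+1}}-g_{t_k})+(\mu_{t_k}P_k-\mu_{t_{k+1}})(g_{t_{k+1}})\Big].$$
The left side is at least $-C\delta_K$. By (12) and (13), the right side is at most $C\omega^2v\delta-\omega W(c-Ca-C\delta)$. Hence there is a universal $\beta_0>0$ such that
$$a\le\beta_0\ \text{ and }\ \delta\le\beta_0\quad\Longrightarrow\quad\omega W\le C_0\,(\delta_K+\omega^2v\,\delta). \tag{14}$$

**Proof of (a).** Let $\beta_1$ and $\kappa_0$ be small universal constants, and set
$$\kappa=\kappa_0/\Lambda,\qquad v=\big\lfloor\min\{m/8,\,(\beta_1/\bar h)^{2/3}\}\big\rfloor,\qquad\beta=v^{3/2}\bar h\le\beta_1 .$$
The hypotheses ensure that $v$ is large and that $v\ge4/\kappa^2$. The interval $[\kappa/(2\sqrt v),\kappa/\sqrt v]$ then has left endpoint and length at least $1/v\ge2\pi/m$, so we can choose $\omega$ in it.

We have $a\le\beta$. Lemma 3 with $R_k=Cv$ gives $\delta\lesssim\beta$. So (14) applies if $\beta_1$ is small. Regularity gives $\omega W\ge\kappa\beta/(2\Lambda)$, and therefore
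$$\frac{\kappa\beta}{2\Lambda}\le C_0\delta_K+C\kappa^2\beta .$$
For small $\kappa_0$ the last term is absorbed. Thus $\delta_K\gtrsim\beta/\Lambda^2\asymp\Lambda^{-2}\min\{1,m^{3/2}\bar h\}$. Finally, $\bar h\ge1/(2K)$.

**Proof of (b).** Take $v=\lfloor m/8\rfloor$ and $\omega\in[1/(2\sqrt v),1/\sqrt v]$. We may assume $\delta\le\beta_0$. If also $a\le\beta_0$, then (14) and $W\ge v^2/(4K)$ give $\delta\gtrsim m^{3/2}/K$.

Suppose instead that $a_k>\beta_0$ for some $k$. We test against the parity $s$. Every jump flips it, so $P_ks=s\exp(-2\Delta_k(q_{t_k}^++q_{t_k}^-))$. Let $G(r)=re^{-2a_k\rho/r}$. Using (9) and (10) and pairing sites,
$$\mu_{t_k}P_k(s)=\frac1{2m}\sum_x\big[G(\rho+\gamma)-G(\rho-\gamma)\big]+O(\omega)\le\gamma_{t_k}(1+a_k)e^{-a_k}+O(\omega).$$
The error term is uniform in $a_k$ because $ze^{-z}$ is bounded. The inequality uses $G'(r)=(1+z)e^{-z}$ with $z=2a_k\rho/r\ge a_k$.

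On the other hand, $\mu_{t_{k+1}}(s)=\gamma_{t_{k+1}}+O(\omega)$. There are two cases.

- If $a_k\ge5$, the gap between the two expectations is at least $\frac1{14}-\frac32e^{-5}-O(\omega)$.
- If $a_k<5$, then $\gamma_{t_{k+1}}=\gamma_{t_k}+O(1/v)$, and the gap is at least $\frac1{14}\big(1-(1+\beta_0)e^{-\beta_0}\big)-O(\omega)$.

The gap is at most $2(\delta_k+\delta_{k+1})$, so $\delta\gtrsim1$ for large $m$.

**Proof of (c).** The total rate is of order $v$, and $a\le1/8$. So for $t\in(t_k,t_{k+1})$, the Markovian projection makes exactly one jump in $(t_k,t]$ with probability $\gtrsim v(t-t_k)$.

On that event $s$ has flipped, while $\rho$ and $\gamma$ have changed by $O(\omega)$. By (10), the current and frozen forward rates are both of order $v$ and differ by order $v$. The Girsanov integrand is then $\gtrsim v$. Integrating gives a path divergence $\gtrsim v^2\sum_k\Delta_k^2\gtrsim m^2/K$. ∎

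### B.5 Proof of Theorem 3

By Section 2.1, it suffices to treat source-conditioned rates. The interpolant then has $\mathcal F_t$-intensities $\lambda_t^\sigma=q_t^\sigma(X_t|X_0)$. By (4) and the uniformity of the jump times, these are martingales with mean $\mathbb EN_\sigma$. With $\phi(a)=a\log a$, the function
$$\Psi(t)=\sum_\sigma\mathbb E\big[\phi(\lambda_t^\sigma)-\phi(N_\sigma)\big]$$
is therefore nondecreasing.

Apply Girsanov's formula on $[0,T]$ and the data processing inequality. Then let $T\uparrow1$, using lower semicontinuity of KL. The martingale property separates the learning error, and we obtain
$$\mathrm{KL}\big(\pi\,|\,\mathrm{Law}(\hat X_0,\hat X_K)\big)\le\sum_k\ell_k+\sum_k\int_{t_k}^{t_{k+1}}\big(\Psi(t)-\Psi(t_k)\big)\,dt .$$

We claim that
$$-\frac{2d}t\le\Psi(t)\le\frac{2d}\tau. \tag{15}$$
Fix $\sigma$ and drop it from the notation. Terms with $N=0$ are read as zero below.

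For the upper bound, let $B'\sim\mathrm{Bin}(N-1,\tau)$ given $N$. Jensen's inequality and binomial size-biasing give
$$\mathbb E\phi(\lambda_t)\le\mathbb E\phi(B_t/\tau)=\mathbb E\Big[N\log\frac{B'+1}\tau\Big]\le\mathbb E\big[N\log(N+t/\tau)\big]\le\mathbb E\phi(N)+\frac1\tau. \tag{16}$$

For the lower bound, let $Y=(N-B_t+1)/t$. This counts past jumps, so it is $\mathcal F_t$-measurable. Let $A'\sim\mathrm{Bin}(N-1,t)$ given $N$. By (4) and size-biasing,
$$\mathbb E[\lambda_t\log Y]=\mathbb E\Big[\frac{B_t}\tau\log Y\Big]=\mathbb E\Big[N\log\frac{A'+1}t\Big]\ge\mathbb E\phi(N).$$
The last step uses Jensen's inequality and $\mathbb E[1/(A'+1)\mid N]\le1/(Nt)$. Since $D(\lambda_t|Y)\ge0$ and $\mathbb EY=\mathbb E\lambda_t+1/t$, we get $\mathbb E\phi(\lambda_t)\ge\mathbb E\phi(N)-1/t$. This proves (15).

By (1), $\Delta_k\le2h\,t(1-t)$ throughout each interior step. Integrating by parts and using (15), the interior steps contribute at most
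$$2h\int_\eta^{1-\eta}t(1-t)\,d\Psi(t)\le2h\Big(4d+\int_\eta^{1-\eta}\frac{2d}{t(1-t)}\,dt\Big)\lesssim dh\log(1/\eta).$$

In the two end steps, (16), (5) and $\phi\ge-1/e$ give $\Psi(t)-\Psi(t_k)\lesssim dm\log(m/\tau)$. These steps contribute $O(dm\eta\log(m/\eta))$, which completes the proof. ∎
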